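# A short proof of a corrected bias and variance theorem for asymmetric kernel density estimation with a parametric start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirukawa and Sakudo (2019) state the bias and variance of a twice bias-corrected density estimator for five asymmetric kernels. Their theorem is false as printed, and this paper gives a short proof of a corrected version. We add a Lipschitz condition and a tail condition on the parametric start, and a mean-square bound on its estimated parameter. Their bias formula then holds everywhere for the beta and gamma kernels, and away from a shrinking boundary strip for the other three. If also the smoothing parameter satisfies $b\log^2 n\to0$, the interior variance is asymptotically $1.441\ldots$ times the stated one. Both results follow from a single linearization.

*MSC:* 62G07; 62G20

*Keywords:* Asymmetric kernel; Bias reduction; Boundary effect; Log-concavity; Semiparametric density estimation

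## 1. Introduction

This paper derives the bias and variance of a density estimator that applies multiplicative bias correction ("MBC") twice. Let $X_1,\dots,X_n$ be drawn from a density $f$ with support $S=[0,1]$ or $S=\mathbb R_+$. One MBC step turns a pilot $g$ into

$$g(x)\,\frac1n\sum_{i=1}^n\frac{K_x(X_i)}{g(X_i)},\tag{1}$$

where $K_x$ is a kernel with design point $x$ and smoothing parameter $b$. Table 1 lists the kernels considered: the beta ("B") and modified beta ("MB") kernels of Chen (1999), the gamma ("G") and modified gamma ("MG") kernels of Chen (2000), and the Nakagami-$m$ ("NM") kernel of Hirukawa and Sakudo (2015). We call MB, MG and NM the *modified* kernels.

**Table 1.** The kernels. $G_a$ is a gamma variable with shape $a$ and unit scale.

| Kernel | Law with density $K_y$ | Shape $\rho(y)$ |
|---|---|---|
| B | Beta$\{\rho(y),\rho(1-y)\}$ | $y/b+1$ |
| MB | Beta$\{\rho(y),\rho(1-y)\}$ | $y/b$ if $y\ge2b$; otherwise $2b^2+\frac52-\sqrt{4b^4+6b^2+\frac94-y^2-y/b}$ |
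| G | $bG_{\rho(y)}$ | $y/b+1$ |
| MG | $bG_{\rho(y)}$ | $y/b$ if $y\ge 2b$; otherwise $(y/b)^2/4+1$ |
| NM | $\sqrt{G_{\rho(y)/2}}$, scaled to have mean $b\rho(y)$ | as for MG |

Several choices of $g$ have been studied. The choice $g\equiv1$ gives the ordinary estimator $\hat f$. A parametric $g$ gives the estimator of Hjort and Glad (1995, "HG"), which Hagmann and Scaillet (2007) adapt to asymmetric kernels. The choice $g=\hat f$ gives that of Jones et al. (1995, "JLN"), adapted by Hirukawa (2010) and Hirukawa and Sakudo (2014). Finally, Jones et al. (1999, "JSH") take the HG estimator as the pilot.

Theorem 1 of Hirukawa and Sakudo (2019, "HS") concerns the JSH estimator $\tilde f$ with these five kernels. Under Assumptions 1–4 below, it asserts a bias expansion of order $b^2$ and the equivalence $\operatorname{Var}\tilde f(x)\sim\operatorname{Var}\hat f(x)$ at every $x$. **That statement is false, so it cannot be proved at its printed strength.** First, in regular interior cases the variance ratio tends to $1.441\ldots$. Second, the modified kernels can have a bias of exact order $b$ near the boundary. Third, Assumptions 1–4 allow $E\tilde f(x)=\infty$.

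We prove a corrected theorem under one further assumption, which concerns the parametric start and its fitted parameter. The HS bias formula is obtained with their smoothness condition and their full range of $b$. It holds at all design points for B and G, and outside a shrinking boundary strip for the modified kernels. The corrected variance is obtained at interior and boundary points when $b\log^2n\to0$.

The closest earlier work is by Igarashi and Kakizawa (2018, 2020). They revisit the asymmetric JLN estimator, compute its variance from four terms of the law of total variance, and report both the variance inflation and the boundary failure of the modified kernels. We claim no priority for these phenomena. Our account of their work rests on its abstracts, and we use none of its results. For symmetric kernels, the bias and variance formulas are Eqs. (2.5) and (2.6) of JSH. The proof in HS treats G only and refers to Hirukawa and Sakudo (2014) and Hagmann and Scaillet (2007).

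Three observations keep our proof short.

1. The estimator is close in $L^2$ to one i.i.d. average, which yields both moments. No variance decomposition is needed, and the crude bound $K_y\le C/b$ controls the remainder.
2. The estimator is unchanged when the start is multiplied by a constant. Estimating the parameter therefore costs only $\sqrt{b/n}$, and the parameter estimate is never expanded.
3. All five kernels are log-concave. This gives their bounds and local limits together, so no integral of a product of kernels has to be evaluated before passing to the limit.

The remaining devices are classical: the projection of Hoeffding (1948) and a covering argument in the style of Devroye and Wagner (1980).

Section 2 states and proves the theorem. Section 3 gives the counterexamples and practical consequences, and Section 4 concludes.

Throughout, $d(y)$ is the distance from $y$ to the boundary of $S$, and $\ell(y)=\sqrt{b\{d(y)+b\}}$. The design point $x=x_n$ is fixed or converges, with limit $x_0\in S$. It is "interior" if $d(x)/b\to\infty$ and "boundary" if $d(x)/b\to\kappa\in[0,\infty)$. Positive constants $c,C$ may change from line to line, and $n$ is large. The symbol $\tau$ denotes a quantity $Ce^{-c/\sqrt b}$, so it absorbs powers of $1/b$.

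## 2. The JSH-MBC estimator

### 2.1. Definition

Fit a model $f(\cdot\,;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, by maximum likelihood, and put $g=f(\cdot\,;\hat\theta)$. Two applications of (1) give

$$\tilde f(x)=g(x)\hat r(x)\sum_{i=1}^n\frac{K_x(X_i)}{n\,g(X_i)\hat r(X_i)},\qquad \hat r(y)=\frac1n\sum_{k=1}^n\frac{K_y(X_k)}{g(X_k)}.\tag{2}$$

### 2.2. Convergence properties

Let $\theta_0$ minimize the Kullback–Leibler distance from $f$. Write $f_0=f(\cdot\,;\theta_0)$, $r=f/f_0$ and $\Delta=|\hat\theta-\theta_0|$. The first four assumptions are those of HS.

**Assumption 1.** The $X_i$ are i.i.d. with density $f$ and support $S$.

**Assumption 2.** $f(x_0),f_0(x_0)>0$, and $r$ is $C^4$ in a neighborhood of $x_0$ in $S$.

**Assumption 3.** $b\to0$ and $nb^3\to\infty$.

**Assumption 4.** $\Theta$ is compact and $f(u;\theta)$ is continuous in $\theta$. The minimizer $\theta_0$ is unique and interior, the likelihood criterion converges uniformly in probability, and $\Delta=O_p(n^{-1/2})$.

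**Assumption 5.**

**(i)** On a fixed neighborhood of $x_0$, $f_0$ is continuous and, for all $\theta$, $u\mapsto\log\{f(u;\theta)/f_0(u)\}$ is Lipschitz with constant $C|\theta-\theta_0|$.

**(ii)** $f(u;\theta)\ge cK_*(u)$ for all $u$ and $\theta$, where $K_*$ is the kernel at $x_0$ with some fixed smoothing parameter $b_0\in(0,1/4)$.

**(iii)** $E\Delta^2=O(1/n)$.

Section 3 shows that neither (i) nor (ii) can simply be deleted. Condition (iii) is the mean-square form of the rate in Assumption 4.

Table 2 defines an operator $A$ and a function $\omega$. In the notation of HS, $A\psi(y)=a_{1,j}(y,\psi)$, where $d(y)\ge2b$ for the modified kernels, and $v_j=1/(2\sqrt{\pi\omega})$.

**Table 2.** Bias operator and variance function.

| Kernel | $A\psi(y)$ | $\omega(y)$ |
|---|---|---|
| B | $(1-2y)\psi'+\omega\psi''/2$ | $y(1-y)$ |
| MB | $\omega\psi''/2$ | $y(1-y)$ |
| G | $\psi'+\omega\psi''/2$ | $y$ |
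| MG | $\omega\psi''/2$ | $y$ |
| NM | $\omega\psi''/2$ | $y/2$ |

The variance involves a scale $\sigma$ and a limit kernel $k$.

- For interior $x$, let $\sigma=\sqrt{b\,\omega(x)}$ and $k(s,t)=\phi(t-s)$, where $\phi$ is the standard normal density.
- For boundary $x$, take $x_0=0$ by symmetry and let $\sigma=b$. For $s\ge-\kappa$, let $k(s,\cdot)$ be the density of $Y_{\kappa+s}-\kappa$. Here $Y_a$ is the limit in law of $U/b$ when $U\sim K_y$ and $y/b\to a$. It is a gamma variable, or a Nakagami variable for NM, with shape $\lim\rho(y)$.

In both cases put $\bar k(t)=2k(0,t)-\int k(0,s)k(s,t)\,ds$.

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(a) Suppose that the kernel is B or G, or that it is modified and $d(x)/(b\log^2b)\to\infty$. Then, with $h=Ar/r$,*

$$\operatorname{Bias}\{\tilde f(x)\}=-f(x)\,Ah(x)\,b^2+o(b^2).$$

*(b) Suppose that $b\log^2n\to0$. Then, for all five kernels and for interior or boundary $x$,*

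$$\operatorname{Var}\{\tilde f(x)\}\sim\frac{f(x)}{n\sigma}\int\bar k^2,\qquad \operatorname{Var}\{\hat f(x)\}\sim\frac{f(x)}{n\sigma}\int k(0,\cdot)^2 .$$

*Both integrals are finite and positive. For interior $x$ their ratio is*

$$\lambda=4-4\sqrt{2/3}+1/\sqrt2=1.441\ldots$$

### 2.3. Proof of Theorem 1

We use two general facts about log-concave densities on $\mathbb R$.

**(F1)** There are absolute constants such that every upper semicontinuous log-concave density $p$ with mean 0 and variance 1 satisfies $c\mathbf 1\{|t|\le c\}\le p(t)\le Ce^{-c|t|}$ (Kim and Samworth, 2016; Theorem 5 of the arXiv version).

**(F2)** If log-concave densities converge in distribution to a density, then they converge to it almost everywhere (Cule and Samworth, 2010, Proposition 2).

Let $I$ and $J$ be the sets of points of $S$ within $\delta$ and $2\delta$ of $x_0$. Take $\delta$ so small that Assumptions 2 and 5(i) apply on $J$, and that $J$ contains no endpoint of $S$ except possibly $x_0$. By Assumptions 2, 4 and 5(i)–(ii), we may also suppose that $f_0$, $r$, $g$ and $K_*$ lie between $c$ and $C$ on $J$.

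**Lemma 1.** *For $y,u\in S$:*

*(i) $K_y(u)\le C\ell(y)^{-1}e^{-c|u-y|/\ell(y)}$. In particular, $K_y\le C/b$ and $\int|u-y|^kK_y(u)\,du\le C_k\ell(y)^k$.*

*(ii) $K_y(u)\ge c/\ell(y)$ if $|u-y|\le\min\{b,d(y)/2\}$.*

*(iii) $K_y(u)\le\tau K_*(u)$ if $y\in I$ and $|u-y|\ge\delta/2$.*

*(iv) For interior or boundary $x$, $\sigma K_{x+\sigma s}(x+\sigma t)\to k(s,t)$ for almost every $(s,t)$ with $k(0,s)>0$.*

*Proof.* Every shape function satisfies

$$\max(1,y/b)\le\rho(y)\le1+y/b.\tag{3}$$

For MB this holds because $\rho$ is convex and increasing on $[0,2b]$, starts at 1, and is tangent to $y/b$ at $2b$. Hence $K_y$ is log-concave. By (3) and the usual moment formulas, its mean is $y+O(b)$ and its standard deviation lies between $c\ell(y)$ and $C\ell(y)$. For NM, the squared coefficient of variation is continuous and positive in $\rho\ge1$ and asymptotic to $1/(2\rho)$.

Now (F1) gives (i). It also gives (ii) when $d(y)\ge Mb$, for a large constant $M$. If $y\le Mb$, the explicit densities and (3) give

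$$bK_y(u)\ge c(u/b)^{\rho(y)-1}\ge c\min\{1,(y/2b)^{y/b}\}\ge c.$$

The endpoint 1 is symmetric.

For (iii), $K_y/K_*$ is log-concave when $y\in I$ and $b$ is small. Indeed, the exponents of $u$ and $1-u$ in $K_y$, and the coefficient of $-u^2$ for NM, are at least those in $K_*$. The ratio is at least $c$ at $y$ by (ii), and at most $\tau$ at $y\pm\delta/2$ by (i). It is therefore at most $\tau$ beyond these points.

For (iv), let $U\sim K_{x+\sigma s}$. In the interior case the shapes diverge, $EU=x+\sigma s+o(\sigma)$ and $\operatorname{Var}U\sim\sigma^2$. Asymptotic normality of gamma, beta and Nakagami laws gives $(U-x)/\sigma\Rightarrow N(s,1)$. In the boundary case, $(U-x)/\sigma\Rightarrow Y_{\kappa+s}-\kappa$ by definition. Apply (F2). ∎

For $y\in I$, define

$$W_y=\frac{K_y\mathbf 1_J}{f_0},\qquad m(y)=EW_y(X)=\int_JK_y\,r,\qquad q(y)=\frac{m(x)}{m(y)}.$$

By Lemma 1(i), $m\to r$ uniformly on $I$, so $c\le m\le C$ there. Put $V=f_0(x)W_x\mathbf 1_I$ and

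$$H(u,z)=\frac{V(u)}{m(u)}\{W_x(z)-q(u)W_u(z)\},\qquad H_1(z)=EH(X,z),\qquad L=Vq+H_1.$$

Terms with a factor $V(u)$ are zero for $u\notin I$. Note that $EH(u,X)=0$ for every $u$.

**Lemma 2.** *Under Assumptions 1–4 and 5(i)–(ii),*

$$\Big|\tilde f(x)-\frac1n\sum_{i=1}^nL(X_i)\Big|\le C\sqrt b\,\Delta+Z,\qquad (EZ^2)^{1/2}\le\frac C{nb}+\tau .$$

*Proof. Step 1: distant observations.* By Lemma 1(iii) and Assumption 5(ii),

$$K_y(u)/g(u)\le\tau\qquad(y\in I,\ u\notin J).\tag{4}$$

Hence $g(x)\hat r(x)\le C/b$.

Cut $S\setminus I$ into intervals $Q$ whose length is at most $\min\{b,d(y)/2\}$ for all $y\in Q$. This takes $O(1/b)$ intervals per unit length, plus a geometric sequence toward each endpoint other than $x_0$. For $X_i\in Q$, Lemma 1(ii) gives

$$n\hat r(X_i)\ge \frac{c}{\ell(X_i)}\sum_{X_k\in Q}\frac1{g(X_k)}.$$

Therefore, by Lemma 1(iii),

$$\sum_{X_i\notin I}\frac{K_x(X_i)}{ng(X_i)\hat r(X_i)}\le C\sum_Q\sup_Q(\ell K_x)\le\tau\sum_Q\sup_Q(\ell K_*).$$

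The last sum is $O(1/b)$, because $K_*$ decays at least exponentially at infinity and like a positive power at each endpoint other than $x_0$. So the terms with $X_i\notin I$ contribute at most $\tau$ to $\tilde f(x)$.

Each remaining summand in (2) is at most $K_x(X_i)/K_{X_i}(X_i)\le C/b$. Thus $\tilde f(x)\le Cn/b^2$ almost surely.

*Step 2: a likely event.* Let

$$\hat m(y)=\frac1n\sum_kW_y(X_k),\qquad \hat t(y)=\frac1{n\sqrt b}\sum_k|X_k-y|\,W_y(X_k).$$

Let $\mathcal E$ be the event that $c\le\hat m(y)\le C$ and $\hat t(y)\le C$ for $y=x$ and for every $y=X_i\in I$.

By Lemma 1(i), both are averages of variables in $[0,C/b]$ with bounded means, and $m\ge c$. When $y=X_i$, condition on $X_i$; its own term is $O\{1/(nb)\}$. Hoeffding's inequality and a union bound give, for suitable constants,

$$P(\mathcal E^c)\le Cne^{-cnb^2}\le Cne^{-cn^{1/3}}.$$

Since $\tilde f(x)\le Cn/b^2$ and $|L|\le C/b$, the event $\mathcal E^c$ contributes $O(1/n)$ to the $L^2$ norm. We work on $\mathcal E$ from now on.

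*Step 3: removing $\hat\theta$.* Put $w(u)=g(x)f_0(u)/\{f_0(x)g(u)\}$. By Assumption 5(i), $c\le w\le C$ and $|w(u)-1|\le C\Delta|u-x|$ on $J$.

Let $\tilde m=g(x)\hat r/f_0(x)$. By (4), $\tilde m(y)$ exceeds $n^{-1}\sum_kw(X_k)W_y(X_k)$ by an amount in $[0,\tau]$. At the points $y$ of Step 2, it follows that

$$c\le\tilde m(y)\le C,\qquad|\tilde m(y)-\hat m(y)|\le C\Delta(|y-x|+\sqrt b)+\tau .$$

The terms of $\tilde f(x)$ with $X_i\in I$ sum to $n^{-1}\sum_iw(X_i)V(X_i)\tilde m(x)/\tilde m(X_i)$. Compare this with

$$T=\frac1n\sum_iV(X_i)\frac{\hat m(x)}{\hat m(X_i)}.$$

Using Step 1 and the bounds on $\hat m(x)$ and $\hat t(x)$, we get

$$|\tilde f(x)-T|\le\frac{C\Delta}n\sum_iV(X_i)(|X_i-x|+\sqrt b)+\tau\le C\sqrt b\,\Delta+\tau .$$

*Step 4: linearizing the ratio.* Put $\varepsilon=\hat m-m$ and $D(u)=\{\varepsilon(x)-q(u)\varepsilon(u)\}/m(u)$. Then, exactly,

$$\frac{\hat m(x)}{\hat m(u)}=q(u)+D(u)-\frac{D(u)\varepsilon(u)}{\hat m(u)},\qquad V(u)D(u)=\frac1n\sum_kH(u,X_k).$$

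Consequently

$$T-\frac1n\sum_iL(X_i)=\frac1{n^2}\sum_{i,k}\{H(X_i,X_k)-H_1(X_k)\}-\frac1n\sum_i\frac{VD\varepsilon}{\hat m}(X_i).\tag{5}$$

We have $V\le C/b$, $EV(X)\le C$, $|H(u,z)|\le CV(u)/b$ and $E|H(u,X)|\le CV(u)$. On $\mathcal E$, also $n^{-1}\sum_iV(X_i)\le C$. The right side of (5) has three parts.

- The terms with $i=k$ total $O\{1/(nb)\}$ on $\mathcal E$.
- The kernel $H(u,z)-H_1(z)$ has mean zero in each argument, so terms from distinct pairs $\{i,k\}$ are uncorrelated. The part with $i\ne k$ thus has second moment at most $2n^{-2}EH(X_1,X_2)^2\le C/(nb)^2$.
- By Cauchy–Schwarz, the square of the last term of (5) is at most $C\varepsilon(x)^4+Cn^{-1}\sum_iV(X_i)\varepsilon(X_i)^4$ on $\mathcal E$. A centered average of i.i.d. variables in $[0,C/b]$ with bounded mean has fourth moment $O\{(nb)^{-2}\}$. This bounds $E\varepsilon(x)^4$, and also $E\{\varepsilon(X_i)^4\mid X_i\}$ for $X_i\in I$. So this part has second moment $O\{(nb)^{-2}\}$ on $\mathcal E$. ∎

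By Assumption 5(iii), the error in Lemma 2 has $L^2$ norm

$$O\{\sqrt{b/n}+(nb)^{-1}+\tau\}.$$

This is $o(b^2)$, because $nb^3\to\infty$. If $b\log^2n\to0$, it is also $O(n^{-1/2})=o\{(n\sigma)^{-1/2}\}$. It remains to find the mean and variance of $L(X)$.

*Proof of Theorem 1(a).* Since $EH_1(X)=0$,

$$EL(X)-f(x)=f_0(x)m(x)\Big\{\int_IK_x\frac rm-\frac rm(x)\Big\}.\tag{6}$$

Let $I_n=I$ for B and G, and $I_n=\{y\in I:d(y)\ge d(x)/2\}$ for the modified kernels. By Lemma 1(i) and the condition on $d(x)$, $K_x$ has mass $o(b^2)$ outside $I_n$.

For $y\in I_n$, the $k$th moment of $K_y$ in the gamma, beta and NM cases is, respectively,

$$\prod_{i=0}^{k-1}b\{\rho(y)+i\},\qquad\prod_{i=0}^{k-1}\frac{\rho(y)+i}{\rho(y)+\rho(1-y)+i},\qquad y^k\,\frac{\Gamma(\frac{\rho+k}2)\Gamma(\frac\rho2)^{k-1}}{\Gamma(\frac{\rho+1}2)^k}.$$

The last equals $y$ for $k=1$. For $k\ge2$, Stirling's series with $\rho=y/b$ makes it $y^k+\frac14k(k-1)by^{k-1}+c_kb^2y^{k-2}+O(b^3/y)$. Hence, uniformly on $I_n$,

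$$\int(u-y)^kK_y(u)\,du=b\,p_k(y)+b^2p_k^*(y)+o(b^2),\qquad 1\le k\le4,$$

with polynomials $p_k,p_k^*$ such that $A\psi=p_1\psi'+p_2\psi''/2$. Moreover $p_3=p_4=0$, because the left side is $O(b^{k/2})$ by Lemma 1(i).

Taylor's theorem and Lemma 1(i) now give $m=r+bAr+b^2r_2+o(b^2)$ uniformly on $I_n$, with $r_2$ continuous on $I$. Thus

$$r/m=1-bh+b^2h_2+o(b^2)\quad\text{uniformly on }I_n,$$

where $h\in C^2(I)$ and $h_2$ is continuous. In the same way,

$$\int_IK_xh-h(x)=bAh(x)+o(b),\qquad\int_IK_xh_2-h_2(x)=o(1).$$

The braces in (6) therefore equal $-b^2Ah(x)+o(b^2)$. Finally, $f_0(x)m(x)=f(x)+o(1)$. ∎

*Proof of Theorem 1(b).* The function $L$ vanishes outside $J$. On $J$,

$$L(z)=\frac{f_0(x)}{f_0(z)}\Big[K_x(z)\Big\{\mathbf 1_I(z)q(z)+\int_IK_x\frac rm\Big\}-\int_IK_x(u)K_u(z)\frac{q(u)r(u)}{m(u)}\,du\Big].$$

Substitute $u=x+\sigma s$ and $z=x+\sigma t$. The factors $f_0(x)/f_0(z)$, $\mathbf 1_I$, $q$ and $r/m$ are bounded and tend to 1. By Lemma 1(iv) and Scheffé's lemma, the probability densities $\sigma K_x(z)$ and $\sigma^2K_x(u)K_u(z)$ converge in $L^1$ to $k(0,t)$ and $k(0,s)k(s,t)$. Hence

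$$\sigma L(x+\sigma t)\to\bar k(t)\quad\text{in }L^1(dt).$$

These functions are uniformly bounded. Indeed, $|\ell(x)^2-\ell(u)^2|\le b|u-x|$ and $\ell(u)\ge b$ imply $\ell(x)/\ell(u)\le1+|u-x|/\ell(x)$. So Lemma 1(i) gives

$$|L|\le \frac C{\ell(x)}+C\int\frac{K_x(u)}{\ell(u)}\,du\le\frac C{\ell(x)}\le\frac C\sigma.$$

The convergence therefore holds in $L^2$ as well. Since $f$ is bounded on $J$ and continuous at $x_0$,

$$\sigma EL(X)^2\to f(x_0)\int\bar k^2.$$

The limit is positive because $\int\bar k=1$. As $EL(X)=O(1)$, this gives the variance of $\tilde f(x)$. The same argument with $K_x$ in place of $L$ gives that of $\hat f(x)$, since $K_x\le\tau$ outside $J$.

For interior $x$, $\bar k=2\phi-\phi*\phi$. Then $\int\phi^2=(4\pi)^{-1/2}$ and $\int\bar k^2=4(4\pi)^{-1/2}-4(6\pi)^{-1/2}+(8\pi)^{-1/2}$, whose ratio is $\lambda$. ∎

Three remarks on scope follow. First, Assumption 5(iii) serves only to take expectations in Lemma 2. With the rate in Assumption 4 alone, the same error bounds hold in probability. Second, the proof also covers $g\equiv1$ with $\Delta=0$, which is the JLN estimator. Third, we do not claim that Assumption 5(iii) or $b\log^2n\to0$ is necessary. Nor do we give a bias formula for the modified kernels at interior points with $d(x)=O(b\log^2b)$.

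## 3. Limits of validity

### 3.1. Counterexamples

All four examples satisfy Assumptions 1–4 with $b=n^{-2/9}$. The starts are exponential families, and $\Theta\subset(0,\infty)$ is a compact interval with $\theta_0$ in its interior. For such a family, strong concavity of the log-likelihood bounds $\Delta$ by a constant times the error in the sample mean of the sufficient statistic. Assumption 5(iii) thus holds whenever that statistic has finite variance.

**Example 1 (the variance).** Take $f(u)\propto e^{-u}$ and $f(u;\theta)\propto e^{-\theta u}$ on $S$, with $x=1/2$. Assumption 5 holds. By Theorem 1(b), the variance ratio tends to $\lambda\ne1$ for all five kernels.

**Example 2 (the boundary bias).** Take a modified kernel, $f(u)\propto e^{-u^2}$ and $f(u;\theta)\propto e^{-\theta u}$ on $S$, with $x=3b$. Assumption 5 holds, and $r'(0)/r(0)=\theta_0>0$. The HS formula predicts a bias of $o(b^2)$, since $\omega(x)=O(b)$.

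Let $\mu(y)$ be the mean of $K_y$ minus $y$. On $I$ we have $0\le\mu\le Cb$ by (3). Also $\mu(x)=0$, and $\mu\ge cb$ on $[0,b/2]$. Taylor's theorem gives $m=r+\mu r'+O(\ell^2)$, and so $r/m=1-\theta_0\mu+O(\ell^2)$ on $I$. By Lemma 2 and (6),

$$\operatorname{Bias}\{\tilde f(x)\}=-f(0)\,\theta_0\int_IK_x\mu+O(b^2).$$

The mass of $K_{3b}$ on $[0,b/2]$ stays bounded away from zero. The bias is therefore of exact order $b$.

**Example 3 (only Assumption 5(ii) fails).** Take the kernel G, $f(u)=5(1+u)^{-6}$, $f(u;\theta)\propto e^{-\theta u^2}$ and $x=1$. Fix $n$, let $X_1,\dots,X_{n-1}\in[1/4,1/2]$, and let $X_n=u\to\infty$. The term of $X_n$ then dominates $\hat r(y)$, uniformly in $y\in[1/4,1]$ and $\theta\in\Theta$. Keeping only $i=1$ in (2) gives, for large $u$,

$$\tilde f(1)\ge c_n\frac{K_1(u)}{K_{X_1}(u)}\ge c_n'u^{1/(2b)}.$$

Hence $E\tilde f(1)=\infty$ whenever $b\le1/10$.

**Example 4 (only Assumption 5(i) fails).** In Example 1, multiply $f(u;\theta)$ by $1+|\theta-\theta_0|^{1/2}$ at the single point $u=x$. Almost surely, $\hat\theta$ is unchanged and $\tilde f(x)$ is multiplied by $1+\Delta^{1/2}$. The original estimator is consistent and $\sqrt n\Delta$ has a nondegenerate limit. So the bias increases by at least $cn^{-1/4}$, which is of larger order than $b^2$.

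### 3.2. Guidance for practitioners

Assumption 5 covers the gamma start used in the simulations of HS at every $x_0>0$, provided that $\Theta\subset(0,\infty)^2$ is compact and that $X$ and $\log X$ have finite variances. At a fixed non-boundary point, under the conditions of Theorem 1, we draw two conclusions.

1. The choice $b\propto n^{-2/9}$ still gives a mean squared error of order $n^{-8/9}$.
2. Standard errors based on the HS variance should be multiplied by $\sqrt\lambda\approx1.20$.

Near the boundary, Example 2 favors B and G over the modified kernels.

## 4. Conclusion

Under Assumptions 1–5, the JSH-MBC estimator is an i.i.d. average up to an $L^2$ error of $o(b^2)$. The mean of that average gives the HS bias formula, for B and G everywhere and for the modified kernels when $d(x)/(b\log^2b)\to\infty$. When $b\log^2n\to0$, its variance gives that of the estimator. This has the order stated by HS, but its interior constant is larger by the factor $\lambda$.
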